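# Long-Horizon Capacity Scaling of Muon in Associative Memory with Ambiguous Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d\times d$ associative memory with random embeddings can hold nearly $d^2$ facts. For input frequencies $p_i\asymp i^{-\alpha}$ and one answer per input, Kim et al. showed that the first step of Muon stores about $d$ times as many facts as the first step of gradient descent, and argued that gradient descent later catches up. Catching up relies on learned facts dropping out of the Hessian. This does not happen when an input has several possible answers, as in next-token prediction. For that setting we prove that $T$ steps of large-batch Muon learn the answer distributions of $\widetilde\Omega(dT^{1/\alpha})$ inputs, at every horizon until the memory is full. The analysis covers the full softmax, momentum, weight decay and Newton–Schulz error, and it does not approximate the gradient. Gradient descent with a fixed stable diagonal preconditioner learns only $\widetilde O(T^{1/\alpha})$ facts. No fixed stable preconditioner, even a dense $d^2\times d^2$ one, learns more than $O(dT^{1/\alpha})$. The factor $d$ therefore persists throughout training. The proof shows that the polar map makes progress on the loss with its worst facts deleted, so the curvature of frequent facts does not limit the step size.

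## 1 Introduction

Muon [2, 3] replaces the gradient of a weight matrix by its polar factor. A central question is whether this gives a head start or a lasting gain. Kim, Nichani, Wu, Bietti and Lee [1] studied it in a linear associative memory with Gaussian embeddings and frequencies $p_i\asymp i^{-\alpha}$. In this model facts are stored in superposition, so their number can far exceed the dimension $d$. They proved that one step of Muon recovers about $d^{1+1/(2\alpha)}$ facts, against $d^{1/(2\alpha)}$ for gradient descent (GD). Under a thresholded model of later gradients, they found that the lead is temporary: GD with rapidly growing step sizes eventually follows the same recursion as Muon.

That conclusion uses a property that language does not have. If an input has one answer, its gradient and its curvature both vanish once it is learned, and the step size is free to grow. If it has two answers with probabilities $3/4$ and $1/4$, the logit gap must be held at $\log 3$. Its curvature never vanishes, and rare facts must be learned while frequent ones stay stiff.

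We study this case. Each input has a sparse distribution of answers, and a fact is *learned* when the model reproduces that distribution. To our knowledge, earlier analyses of Muon on associative memory with random answers assume orthogonal embeddings, and so at most $d$ facts [4, 5].

**Theorem 1.1** (Informal version of Theorem 4.1 and Corollary 4.2). *For $\operatorname{polylog}(d)\le T\le d^\alpha$, $T$ steps of large-batch Muon with a constant step size and weight decay learn all but a vanishing fraction of the $\widetilde\Omega(dT^{1/\alpha})$ most frequent facts. In particular, $d^\alpha$ steps learn $\widetilde\Omega(d^2)$ facts.*

**Theorem 1.2** (Informal version of Theorems 5.1 and 5.2). *With two answers per input, the first three methods below obey the stated limits, even with exact gradients.*

| Method | Facts after $T$ steps | Steps for $\widetilde\Omega(d^2)$ facts |
|---|---|---|
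| Stable GD, or a fixed stable diagonal preconditioner | $\widetilde O(T^{1/\alpha})$ | $\widetilde\Omega(d^{2\alpha})$ |
| GD with any schedule of mean step $\bar\eta$ | $\widetilde O\big(d+d(\bar\eta T/d)^{1/\alpha}\big)$ | $\widetilde\Omega(d^{\alpha+1}/\bar\eta)$ |
| Any fixed stable preconditioner | $O(dT^{1/\alpha})$ | $\widetilde\Omega(d^{\alpha})$ |
| Muon (Theorem 1.1) | $\widetilde\Omega(dT^{1/\alpha})$ | $d^\alpha$ suffice |

We draw three conclusions.

1. **The advantage lasts.** Relative to stable GD, Muon gains a factor $d$ in capacity at every horizon, or $d^\alpha$ in steps. To match it, GD would need a mean step about $d$ times its stability threshold.

2. **Muon matches the best fixed stable preconditioner.** The competitor may know every embedding and frequency and store $d^4$ numbers. Muon sees only gradients.

3. **The relevant curvature is that of the tail.** The usual descent analysis charges Muon for the curvature of the whole loss, and certifies a speedup of $d$ in steps. We show that learning rare facts is limited only by the curvature left after about $d$ facts are removed. This gives the remaining factor $d^{\alpha-1}$.

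Section 3 defines the model. Section 4 states the guarantee for Muon and sketches its proof. Section 5 gives the lower bounds and explains what they leave open. Complete proofs are in the appendices.

## 2 Related Work

**Associative memory and factual recall.** The random-embedding model and its $\widetilde\Theta(d^2)$ capacity come from [6, 7], and sharper storage thresholds are studied in [8, 9]. Our setting extends that of [1]. Their multi-step results assume deterministic answers, cover at most logarithmically many steps, and use a thresholded gradient. Zucchet et al. [10] study the cost of ambiguous next-token distributions.

**Optimizers on heavy-tailed data.** The closest result with random answers is due to Li et al. [4]. For orthonormal embeddings and uniform label noise, they prove excess loss $\widetilde O(T^{-2})$ for Muon and $\widetilde\Omega(T^{-(1-1/\alpha)})$ for linearly stable GD. Chen et al. [5] study minibatch noise in that model. Scaling laws for GD and sign descent on one-hot bigram models appear in [11, 12], and Paquette et al. [13] treat Muon on matrix least squares. These works do not address superposition, where the polar map has only $d$ singular directions to share among up to $d^2$ facts.

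**Convergence analyses of Muon.** With weight decay, Muon is a Frank–Wolfe method [14] on a spectral-norm ball [15, 16]. Davis and Drusvyatskiy [17] explain its one-step gain through the ratio of the gradient's nuclear and Frobenius norms. These analyses use the smoothness of the entire loss, and correspond to the case $n=1$ of Theorem 4.1.

**Techniques.** We borrow the block inequality for the nuclear norm from low-rank recovery [18], Maurey's sampling argument [19], and trimmed losses from robust regression [20]. The first lower bound uses the nonexpansiveness argument of Hardt, Recht and Singer [21]. The second is a Rademacher complexity bound [22].

## 3 Setting: Associative Memory with Ambiguous Answers

**Data and model.** The vocabulary is $[N]$, with $d^2\le N\le\operatorname{poly}(d)$. The embeddings $u_j,v_i$ are i.i.d. $\mathcal N(0,I_d/d)$ and form the columns of $U,V\in\mathbb R^{d\times N}$. Input $i$ has probability $p_i\asymp i^{-\alpha}$, where $\alpha>1$. Its answer is drawn from a distribution $\pi_i$ on $[N]$ with support $A_i$.

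The table $(\pi_i)$ is **$k$-sparse** if every nonzero probability is at least $1/k$ and every token lies in at most $k$ supports. The case $k=1$ is the model of [1].

A matrix $W\in\mathbb R^{d\times d}$ predicts $\hat p_i=\operatorname{softmax}(U^\top Wv_i)$. Define
$$
\ell_i=\mathrm{KL}(\pi_i\,\|\,\hat p_i),\qquad e_i=\|\pi_i-\hat p_i\|_1,\qquad L(W)=\sum_ip_i\ell_i,\qquad \mathrm{Err}(W)=\sum_ip_ie_i .
$$
Thus $L$ is the cross-entropy in excess of the entropy of the data. We say that $W$ **learns** fact $i$ if $e_i\le 1/10$. We also use the loss with fewer than $n$ facts deleted,
$$
L_n(W)=\min_{|D|<n}\sum_{i\notin D}p_i\ell_i ,
$$
so that $L_1=L$. The negative gradient is
$$
G(W)=\sum_ip_i\,U(\pi_i-\hat p_i)v_i^\top. \tag{1}
$$
Let $\hat G_t$ be the negative cross-entropy gradient at $W_t$, averaged over $B$ fresh input–answer pairs. The case $B=\infty$ means $\hat G_t=G(W_t)$.

**Muon.** Starting from $W_0=0$, the iterates are
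$$
M_t=\sum_{r\le t}\beta_{t,r}\hat G_r,\qquad W_{t+1}=(1-\gamma)W_t+\eta\,O_t. \tag{2}
$$
The weights $\beta_{t,r}\ge0$ are deterministic, sum to one over $r$, and satisfy $\sum_r\beta_{t,r}(t-r)\le\tau$. After normalization, this includes heavy-ball and Nesterov momentum with a fixed coefficient, as well as no momentum.

The matrix $O_t$ is any function of $M_t$ satisfying
$$
\|O_t\|_{\rm op}\le1,\qquad \langle M_t,O_t\rangle\ge\|M_t\|_*-\eta d^{1-\alpha}, \tag{3}
$$
where $\|\cdot\|_*$ is the nuclear norm. The exact polar factor qualifies. So does the stabilized map $h_\lambda(z)=z/\sqrt{z^2+\lambda^2}$ of [1] when $\lambda\le\eta d^{-\alpha}$, since $zh_\lambda(z)\ge z-\lambda$. So do $O(\log(d+d/\eta))$ cubic Newton–Schulz iterations started at $M_t/\|M_t\|_F$.

**Conventions.** We write $\Lambda=\log d$ and take $d$ large. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\alpha$, $k$, $\tau$ and the constants in the assumptions on $N$ and $p$. Tildes hide powers of $\Lambda$.

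## 4 Many Steps of Muon

### 4.1 Multi-step capacity of Muon

**Theorem 4.1** (multi-step learning by Muon). *Let $\kappa=2\alpha\lceil\alpha\rceil+1$. With probability $1-o(1)$ over the embeddings, the following holds for all $k$-sparse tables, all $K\in[d,d^2]$ and all even $T\ge4\alpha\Lambda$. Run (2) with*
$$
\gamma=\frac{4\alpha\Lambda}{T},\qquad \eta=\gamma\,\Lambda^{\kappa}\sqrt{K/d},\qquad B\ge d^\alpha/\eta^2 .
$$
*Then, with expectations over the minibatches,*
$$
\mathbb E\,L_n(W_T)\le\widetilde O\Big(K^{1-\alpha}+\frac{K}{dT}\,n^{1-\alpha}\Big)\qquad\text{for all }1\le n\le d, \tag{4}
$$
$$
\frac2T\sum_{t=T/2}^{T-1}\mathbb E\,\mathrm{Err}(W_t)\le\widetilde O\Big(K^{1-\alpha}+\frac{K}{d^\alpha T}+\frac{\sqrt{K/d}}{T}\Big). \tag{5}
$$

The parameter $K$ is the number of facts we aim to learn, and $K^{1-\alpha}$ is the mass of the rest. The factor $n^{1-\alpha}$ is the curvature that remains when $n$ facts are removed. The algorithm itself removes nothing: one run satisfies (4) for every $n$. Balancing the two terms at $n=d$ gives the capacity law.

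**Corollary 4.2** (capacity). *There is a constant $C$ with the following property. Let $\Lambda^C\le T\le d^\alpha$ and take $K=dT^{1/\alpha}$ in Theorem 4.1. For every $l\le K/\Lambda^C$, the expected fraction of the first $l$ facts that $W_T$ fails to learn is $O(1/\Lambda)$. Moreover,*
$$
\mathbb E\,L_d(W_T)\le\widetilde O\big((d^\alpha T)^{-(1-1/\alpha)}\big),
$$
*and the average error in (5) is $\widetilde O\big((d^\alpha T)^{-(1-1/\alpha)}+T^{-(1-1/(2\alpha))}\big)$.*

Here $\eta=\widetilde\Theta(T^{-(1-1/(2\alpha))})$, and a batch size of $d^\alpha T^{2-1/\alpha}$ suffices. Since $l$ may be small, frequent facts are learned as well as rare ones.

For the untrimmed cross-entropy, take $n=1$ in (4) and let $K$ be the point of $[d,d^2]$ nearest to $(dT)^{1/\alpha}$.

**Corollary 4.3** (cross-entropy). *With this choice of $K$,*
$$
\mathbb E\,L(W_T)\le\widetilde O\big(T^{-1}+(dT)^{-(1-1/\alpha)}+d^{-2(\alpha-1)}\big).
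$$

### 4.2 Proof sketch of Theorem 4.1

Suppose the first $K$ facts have been learned. The gradient of the others has nuclear norm about $\sqrt d\,K^{1/2-\alpha}$. One step gains $\eta$ times this amount and loses $\eta^2$ to the curvature of the top facts. The descent lemma therefore asks for $\eta\lesssim\sqrt d\,K^{1/2-\alpha}$. The step size in Corollary 4.2 is about $d^{\alpha-1}$ times larger, so $L$ cannot certify progress at this stage.

We do not track the trajectory. We prove an inequality that holds at every $W$, so the dependence of $W_t$ on the embeddings plays no role.

**Ignoring a low-rank head (Appendices A.2–A.3).** Write $G=H+E$, where $H$ collects $s\ll d$ facts. The polar factor $O$ of $G$ satisfies
$$
\langle E,O\rangle\ge\|H+E\|_*-\|H\|_* .
$$
We bound the right side from below, uniformly in $H$ and in all softmax residuals. However large $H$ is, it can block progress on only $O(s)$ further facts. The harm it can do to those facts carries a small factor, because their inputs are nearly orthogonal to the inputs in $H$.

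**A hierarchy of trimmed losses (Appendices A.4–A.6).** The blocked facts may dominate $E$, so one trimmed loss is not enough. We use geometrically increasing trimming levels. At each level we delete the worst facts in every dyadic frequency range, which ensures that no surviving fact has an unusually large gradient. The harm at one level is then paid for by progress at lower levels. A weighted sum of the trimmed losses contracts, and weight decay converts the gradient bounds into loss bounds.

## 5 Limits of Preconditioning and of Large Steps

The lower bounds use the following 4-sparse **two-answer table**. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs and, with indices modulo $N$, set
$$
\pi_i(i)=\tfrac12+\tfrac{\sigma_i}4,\qquad \pi_i(i+1)=\tfrac12-\tfrac{\sigma_i}4 .
$$

### 5.1 Optimality among stable preconditioners

A positive definite operator $\mathcal P$ on $\mathbb R^{d\times d}$ is **stable** if $\nabla^2L(W)\preceq\mathcal P^{-1}$ for all $W$. This is the usual smoothness condition for preconditioned GD. The operator is **diagonal** if it rescales each matrix entry separately. The Hessian is given by
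$$
\langle\Delta,\nabla^2L(W)\Delta\rangle=\sum_lp_l\operatorname{Var}_{j\sim\hat p_l}(u_j^\top\Delta v_l), \tag{6}
$$
and does not depend on the signs.

**Theorem 5.1** (fixed preconditioners). *With probability $1-o(1)$ over the embeddings, the following holds. Let $\mathcal P$ be stable, and let $\eta_t,\gamma_t\ge0$ satisfy $\eta_t+\gamma_t\le2$. These may depend on everything except the signs. Run*
$$
W_{t+1}=(1-\gamma_t)W_t+\eta_t\,\mathcal P[G(W_t)],\qquad W_0=0 .
$$
*Then $W_T$ learns each fact $i\ge i_\star$ with probability at most $1/2$ over the signs, where*

1. *$i_\star=CdT^{1/\alpha}$ in general;*
2. *$i_\star=C\Lambda^{1+1/\alpha}T^{1/\alpha}$ if $\mathcal P$ is diagonal.*

*If $N\ge2i_\star$, then $\mathbb E L(W_T)$ and $\mathbb E\,\mathrm{Err}(W_T)$ are $\Omega(i_\star^{1-\alpha})$. In case 1, so is $\mathbb E L_d(W_T)$.*

Case 1 includes the inverse Hessian at initialization, which is the Newton operator of [1], once it is scaled to be stable. Up to logarithms, Corollary 4.2 attains the limit of case 1 for capacity and for $L_d$. It also attains it for the total error once $T\ge d^{2\alpha(\alpha-1)}$. When $\alpha\le3/2$, this happens by the time the memory fills.

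Ambiguity is what makes stability a real constraint on GD. If $W$ learns fact 1, then (6) shows that $\nabla^2L(W)$ has an eigenvalue of constant order. Steps above a constant are therefore linearly unstable at every trained model.

### 5.2 Arbitrary step sizes

The next bound does not assume stability. Let $\mathcal S_\rho$ be the set of all finite sums $\sum_tc_tG(W^{(t)})$ with $\sum_t|c_t|\le\rho$, where the points $W^{(t)}$ are arbitrary. It contains the output of GD for any adaptively chosen steps of total size at most $\rho$. This remains true with weight decay and with momentum as in (2).

**Theorem 5.2** (linear combinations of gradients). *Let $K\in[d,d^2]$ be an integer and let $\rho\le\Lambda^{-2\alpha}d\,(K/d)^\alpha$. With probability $1-o(1)$ over the embeddings and signs, no $W\in\mathcal S_\rho$ learns more than $0.6K$ of the first $K$ facts.*

Guessing the signs would get half of the facts right. To match Corollary 4.2 in $T$ steps, GD thus needs a mean step size of $\widetilde\Omega(d)$.

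**Remark** (scope). The exponent in Corollary 4.2 is exact for the stated tuning (Appendix B.2), but we do not prove that no other tuning of Muon is faster. Theorem 5.1 does not cover momentum. Nor does it cover preconditioners that adapt along the trajectory, such as Adam or the full Newton method. For the untrimmed cross-entropy, Corollary 4.3 separates Muon polynomially from stable GD but does not reach the limit of case 1.

## 6 Conclusion

When facts have more than one answer, the factor $d$ between Muon and stable GD persists until the memory is full, and no fixed stable preconditioner achieves more. The reason is that the polar map confines the effect of the stiffest facts to a subspace of small dimension. Open problems include a matching lower bound over all Muon schedules, the smallest batch size at which the law holds, and extensions to anisotropic embeddings and to answer distributions with large support.

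## References

[1] J. Kim, E. Nichani, D. Wu, A. Bietti, J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[3] J. Liu et al. Muon is scalable for LLM training. 2025.

[4] B. Li, K. Wang, H. Zhong, P. Lu, L. Wang. Muon in associative memory learning: Training dynamics and scaling laws. arXiv:2602.05725, 2026.

[5] X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

[6] V. Cabannes, E. Dohmatob, A. Bietti. Scaling laws for associative memories. ICLR, 2024.

[7] E. Nichani, J. D. Lee, A. Bietti. Understanding factual recall in transformers via associative memories. ICLR, 2025.

[8] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.

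[9] A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.

[10] N. Zucchet, H. D. Lee, S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.

[11] F. Kunstner, F. Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. 2025.

[12] A. Benhaim, F. Bach, F. Kunstner. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.

[13] E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

[14] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

[15] T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.

[16] D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. 2025.

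[17] D. Davis, D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.

[18] B. Recht, W. Xu, B. Hassibi. Null space conditions and thresholds for rank minimization. Mathematical Programming, 2011.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[20] P. Rousseeuw. Least median of squares regression. JASA, 1984.

[21] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

[22] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*, Chapter 26. 2014.

[23] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[24] T. Cover, J. Thomas. *Elements of Information Theory*, second edition, Theorem 17.3.3. 2006.

## Appendix A. Proof of Theorem 4.1

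Throughout this appendix,
$$
\epsilon=\Lambda^{-\kappa},\qquad m=\lceil\epsilon^4d\rceil,\qquad m_1=\lceil\epsilon^2d\rceil,\qquad R=\eta/\gamma=\epsilon^{-1}\sqrt{K/d}.
$$
For $I\subseteq[N]$, let $U_I,V_I$ be the corresponding column submatrices. Let $\Pi_I$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in I\}$. We write $\|X\|_{(q)}$ for the sum of the $q$ largest singular values of $X$.

The randomness of the embeddings enters only through Lemmas A.1 and A.2. After proving them, we fix embeddings for which both hold.

### A.1 Setup and norm estimates

**Lemma A.1.** *With probability $1-o(1)$, for every nonempty $I\subseteq[N]$ and every unit vector $x\in\mathbb R^I$, both $\|U_Ix\|$ and $\|V_Ix\|$ are within $C\sqrt{|I|\Lambda/d}$ of $1$.*

*Proof.* Fix $I$ of size $n$. By [23], $\sup_x\big|\|V_Ix\|-1\big|\le\sqrt{n/d}+t$ with probability at least $1-2e^{-dt^2/2}$, and likewise for $U_I$. Take $t=C\sqrt{n\Lambda/d}$ and a union bound over $n$ and the at most $N^n$ sets of size $n$. ∎

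In particular, all embeddings have norm $1+o(1)$. Distinct columns of $U$, or of $V$, have inner product $O(\sqrt{\Lambda/d})$. If $|D|\le2m_1$ and $i\notin D$, the Gram matrix of $V_{D\cup\{i\}}$ is within $O(\epsilon\sqrt\Lambda)=o(1)$ of the identity. Hence
$$
\|\Pi_Dv_i\|\le2\|V_D^\top v_i\|\lesssim\epsilon\sqrt\Lambda. \tag{7}
$$

For $a\in\mathbb R_{\ge0}^N$, let $a_{(1)}\ge a_{(2)}\ge\cdots$ be its sorted entries, padded with zeros. Define
$$
\psi(n)=\min\{n,\sqrt{nd}\},\qquad \mathcal N_q(a)=\max_{n>q}\psi(n)a_{(n)},\qquad \mathcal N(a)=\mathcal N_0(a).
$$
The weight $\psi(n)$ is the typical nuclear norm of a sum of $n$ random rank-one matrices of unit size. Summing the bound $a_{(n)}\le\mathcal N(a)/\psi(n)$ gives, for $q\ge1$,
$$
\sum_{n\le q}a_{(n)}\lesssim\big(\Lambda+\sqrt{q/d}\big)\mathcal N(a),\qquad 
\Big(\sum_{n>q}a_{(n)}^2\Big)^{1/2}\lesssim\big(q^{-1/2}+\sqrt{\Lambda/d}\big)\mathcal N(a). \tag{8}
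$$

### A.2 Uniform spectral bounds

For an array $w=(w_1,\dots,w_N)$ with $w_i\in\mathbb R^N$, set
$$
\Gamma=[Uw_1\ \cdots\ Uw_N],\qquad E=\Gamma V^\top,\qquad a_i=\|w_i\|_1,\qquad \xi=\|a\|_1\sqrt{\Lambda/m}.
$$

**Lemma A.2.** *With probability $1-o(1)$, for all arrays $w$ and all $m\le q\le d$,*
$$
\|E\|_{(q)}\lesssim\sqrt q\,\|a\|_2+\xi,\qquad \|E\|_*\ge c\|\Gamma\|_*-C\big(\sqrt m\,\|a\|_2+\xi\big).
$$

*Proof.* Condition on $U$, whose columns we may assume have norm at most 2. Let $\tilde V$ be an independent copy of $V$, and let $f_q(\Gamma)=\mathbb E\|\Gamma\tilde V^\top\|_{(q)}$. This is a seminorm, and Cauchy–Schwarz gives $f_q(\Gamma)\le\sqrt q\|\Gamma\|_F$.

We also have $f_d(\Gamma)\ge c\|\Gamma\|_*$. To see this, let $\Sigma$ be the $d\times d$ diagonal matrix of singular values of $\Gamma$. Let $Z$ be a $d\times d$ matrix with i.i.d. Gaussian entries of mean zero and variance $1/d$. Testing against the polar factor of $Z$ and using rotation invariance,
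$$
f_d(\Gamma)=\mathbb E\|\Sigma Z\|_*\ge\mathbb E\operatorname{tr}\big(\Sigma(ZZ^\top)^{1/2}\big)=\|\Gamma\|_*\,\mathbb E\|Z\|_*/d .
$$
Finally, $\mathbb E\|Z\|_*\ge\mathbb E[\|Z\|_F^2/\|Z\|_{\rm op}]\ge cd$.

Let $n=\lceil dm/\Lambda\rceil$. Call an array *simple* if it is an average of $n$ arrays that each have one nonzero entry, equal to $\pm1$. There are at most $(2N^2)^n\le e^{Cdm}$ simple arrays.

For fixed $\Gamma$, the map $V\mapsto\|\Gamma V^\top\|_{(q)}$ is $\|\Gamma\|_F$-Lipschitz in the Frobenius norm. By Gaussian concentration, it deviates from its mean by more than $t\|\Gamma\|_F$ with probability at most $2e^{-dt^2/2}$. Take $t=C\sqrt m$. With probability $1-o(1)$, all simple arrays and all $q$ satisfy
$$
\big|\|E\|_{(q)}-f_q(\Gamma)\big|\le C\sqrt m\,\|\Gamma\|_F .
$$
We may also assume that every $\|v_i\|\le2$.

Now let $w$ be arbitrary, scaled so that $\|a\|_1=1$. Draw $n$ positions independently with probabilities $|w_{ij}|$, attach the signs of $w$, and average. The result is a simple array with mean $w$. Its matrices $\hat E,\hat\Gamma$ satisfy
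$$
\mathbb E\big[\|\hat E-E\|_F^2+\|\hat\Gamma-\Gamma\|_F^2\big]\le20/n .
$$
Fix an outcome obeying this bound. Since $\|\Gamma\|_F\le2\|a\|_2$,
$$
\big|\|E\|_{(q)}-f_q(\Gamma)\big|\lesssim\sqrt{d/n}+\sqrt m\big(\|\Gamma\|_F+n^{-1/2}\big)\lesssim\xi+\sqrt m\,\|a\|_2 .
$$
Both claims follow from the bounds on $f_q$. ∎

### A.3 Progress in the presence of an arbitrary head

**Proposition A.3.** *There is a constant $C_0$ with the following property. Suppose each $w_i$ is a nonnegative multiple of $\pi_i$ minus a probability vector. Suppose $w_i=0$ on a set $D_0$ with $|D_0|\le s\le m$. Then every matrix $H$ with $H=H\Pi_{D_0}$ satisfies*
$$
\|H+E\|_*-\|H\|_*\ \ge\ c\Lambda^{-1/2}\mathcal N_{C_0s}(a)-C\delta,\qquad\text{where }\ \delta=\epsilon\Lambda^{3/2}\mathcal N(a)+\xi .
$$

*Proof.* Write $E_I=\Gamma_IV_I^\top$ for the contribution of the inputs in $I$.

**Step 1: few inputs see little of the others.** We claim that
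$$
\|E_{D^c}\Pi_D\|_*\lesssim\delta\qquad\text{whenever }|D|\le2m_1. \tag{9}
$$
First consider the indices of $D^c$ that are among the $d$ largest entries of $a$. By the triangle inequality, (7) and (8), they contribute $O(\epsilon\Lambda^{3/2}\mathcal N(a))$. Since $\Pi_D$ has rank at most $2m_1$, the other indices contribute at most the $\|\cdot\|_{(2m_1)}$ norm of their sum. By Lemma A.2 and (8), this is $O(\sqrt{m_1\Lambda/d}\,\mathcal N(a)+\xi)$. This proves (9).

**Step 2: removing $H$.** Let $P$ project onto the column space of $H$, so that $\operatorname{rank}P\le s$. Put $Q=I_d-P$ and $\Pi=\Pi_{D_0}$. Every matrix $X$ satisfies
$$
\|X\|_*\ge\|PX\Pi\|_*+\|QX(I_d-\Pi)\|_*,
$$
because the polar factors of the two blocks add up to a contraction. Apply this to $X=H+E$ and use (9):
$$
\|H+E\|_*-\|H\|_*\ge\|QE\|_*-2\|E\Pi\|_*\ge\|QE\|_*-C\delta .
$$
It remains to prove that $\|QE\|_*\ge c\Lambda^{-1/2}\psi(n)a_{(n)}-C\delta$ for every $n>C_0s$ with $a_{(n)}>0$. Fix such an $n$, and let $I$ index the $n$ largest entries of $a$.

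**Step 3: test vectors.** The entries of $w_i$ sum to zero, and the positive ones lie in $A_i$, which has at most $k$ elements. So some $j(i)\in A_i$ has $w_{i,j(i)}\ge a_i/(2k)$. Put $\bar u_i=u_{j(i)}$, and let $\bar U$ have columns $\bar u_i$ for $i\in I$. Each token is chosen at most $k$ times, so Lemma A.1 gives
$$
\langle\bar u_i,Uw_i\rangle\ge\frac{a_i}{3k},\qquad \|\bar U\|_{\rm op}\lesssim1+\sqrt{n\Lambda/d}. \tag{10}
$$
The matrix $\Theta=\bar U\operatorname{diag}(a_{(n)}/a_i)$ obeys the same norm bound.

**Step 4: the case $n\le2m_1$.** By (9) and Lemma A.1,
$$
\|QE\|_*\ge\|QE\Pi_I\|_*\ge\|Q\Gamma_IV_I^\top\|_*-C\delta\ge\tfrac12\|Q\Gamma_I\|_*-C\delta .
$$
In this case $\|\bar U\|_{\rm op}\lesssim1$, so $\sum_{i\in I}\|P\bar u_i\|\le\sqrt n\,\|P\bar U\|_F\lesssim\sqrt{ns}$. Hence
$$
\langle\Theta,Q\Gamma_I\rangle\ge a_{(n)}\sum_{i\in I}\Big(\frac1{3k}-2\|P\bar u_i\|\Big)\ge\frac{n\,a_{(n)}}{6k},
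$$
provided $C_0$ is large. Thus $\|Q\Gamma_I\|_*\gtrsim na_{(n)}$, as required.

**Step 5: the case $n>2m_1$.** Let $D\subset I$ index the $m_1$ largest entries. Since $E(I_d-\Pi_D)=E_{D^c}(I_d-\Pi_D)$,
$$
\|QE\|_*\ge\|QE_{D^c}(I_d-\Pi_D)\|_*\ge\|E_{D^c}\|_*-\|E_{D^c}\|_{(m)}-\|E_{D^c}\Pi_D\|_* .
$$
By (8), $\sqrt m\,\|a_{D^c}\|_2\lesssim\epsilon\,\mathcal N(a)$. Lemma A.2 and (9) therefore bound the right side below by $c\|\Gamma_{D^c}\|_*-C\delta$. Test $\Gamma_{I\setminus D}$ against the corresponding columns of $\Theta$, of which there are at least $n/2$. By (10),
$$
\|\Gamma_{D^c}\|_*\gtrsim\frac{na_{(n)}}{1+\sqrt{n\Lambda/d}}\gtrsim\Lambda^{-1/2}\psi(n)a_{(n)} .\qquad∎
$$

### A.4 Trimmed losses

A prediction can be wrong in two ways. It can put mass outside $A_i$, or it can divide the mass inside $A_i$ incorrectly. Loss and gradient are related differently in the two cases, so we separate them.

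Let $\tilde p_i$ be $\hat p_i$ conditioned on $A_i$. Put $\mu_i=1-\hat p_i(A_i)$ and $\nu_i=\|\pi_i-\tilde p_i\|_1$. Then $\ell_i=\ell_i^{\rm in}+\ell_i^{\rm out}$, where
$$
\ell_i^{\rm in}=\mathrm{KL}(\pi_i\|\tilde p_i),\qquad \ell_i^{\rm out}=-\log(1-\mu_i)=\mathrm{KL}(\tilde p_i\|\hat p_i).
$$
We have
$$
e_i\asymp\mu_i+\nu_i,\qquad \mu_i\asymp\min\{1,\ell_i^{\rm out}\},\qquad \nu_i^2\asymp\min\{1,\ell_i^{\rm in}\},\qquad e_i\gtrsim\min\{1,\ell_i\}. \tag{11}
$$
The first relation follows from $\|\tilde p_i-\hat p_i\|_1=2\mu_i\le e_i$, and the second is immediate. In the third, the upper bound on $\nu_i^2$ is Pinsker's inequality. For the lower bound we may assume $\nu_i\le1/k$. Then $\tilde p_i\ge1/(2k)$ on $A_i$, so $\ell_i^{\rm in}\le\chi^2(\pi_i\|\tilde p_i)\le2k\nu_i^2$. The fourth relation follows from the other three.

Partition $[N]$ into the $J\asymp\Lambda$ *blocks* $[2^r,2^{r+1})\cap[N]$. Frequencies within a block agree up to constants. Set
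$$
\varrho=\lceil\Lambda^2\rceil,\qquad g=\lceil\alpha\rceil,\qquad \omega_h=\varrho^{(\alpha-1)h},\qquad s_h=\begin{cases}\varrho^h,&h\ge1,\\0,&h\le0.\end{cases}
$$
Let $h_*$ be the largest $h$ with $2Js_h\le m$. Then $h_*\le\Lambda$ and $\omega_{h_*}=\widetilde\Theta(d^{\alpha-1})$.

For $0\le h\le h_*$, call a pair of disjoint sets $(S,S')$ *admissible* if two conditions hold in every block. The set $S$ contains $s_h$ elements of the block, or all of them if there are fewer. The set $S'$ contains $s_{h-g}$ of the remaining elements, or all of them if there are fewer. Define
$$
F_{S,S'}=\sum_{i\notin S\cup S'}p_i\ell_i+\sum_{i\in S'}p_i\ell_i^{\rm out},\qquad \Phi_h=\min_{(S,S')\text{ admissible}}F_{S,S'} .
$$
The block containing $i$ has at most $i$ elements. So every admissible pair satisfies
$$
[s_h]\subseteq S,\qquad \sum_{i\notin S}p_i\le\sum_{i>s_h}p_i\lesssim\omega_h^{-1},\qquad |S\cup S'|\le2Js_h. \tag{12}
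$$

Fix $W$. Let $b_i=p_ie_i$, which measures the gradient of fact $i$, and let $y_h=\mathcal N_{s_h}(b)$. The sequence $y_h$ is nonincreasing, and equals $y_0$ for $h\le0$. Put $y_0^+=y_0$, and $y_h^+=y_{h+1}$ for $h\ge1$.

**Lemma A.4.** *Let $(S,S')$ attain $\Phi_h(W)$, and let $s=2Js_h$. Let $a$ be $b$ with its entries in $S\cup S'$ set to zero, and let $a'=\sum_{i\in S'}p_i\mu_i$. Then*
$$
\mathcal N(a)\lesssim y_{h-g},\qquad a'\lesssim\Lambda\varrho^{-g}y_h,\qquad \mathcal N_{C_0s}(a)\ge\tfrac12y_h^+ .
$$

*Proof.* Let $i\notin S$. Its block contains exactly $s_h$ elements $l$ of $S$. Exchanging the roles of $i$ and $l$ cannot decrease $F_{S,S'}$, so $p_l\ell_l\ge p_i\ell_i^{\rm out}$. By (11), $b_l\gtrsim p_i\mu_i$. The same bound holds for $l=i$. Therefore
$$
p_i\mu_i\lesssim b_{(s_h+1)}\qquad(i\notin S). \tag{13}
$$

Now let $i\notin S\cup S'$. Its block contains exactly $s_{h-g}$ elements $l$ of $S'$, and the exchange gives $p_l\ell_l^{\rm in}\ge p_i\ell_i^{\rm in}$. By (11), $b_l\gtrsim p_i\nu_i$, and again this also holds for $l=i$. Combined with (13), this gives
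$$
b_i\lesssim b_{(s_{h-g}+1)}\qquad(i\notin S\cup S'). \tag{14}
$$

For the first claim, bound $\psi(n)a_{(n)}$ by (14) when $n\le s_{h-g}$, and use $a_{(n)}\le b_{(n)}$ otherwise.

For the second claim, combine (13) with $|S'|\le J\varrho^{-g}s_h$ and $(s_h+1)b_{(s_h+1)}\le y_h$.

The third claim is trivial for $h=0$. For $h\ge1$, let $n>s_{h+1}$. Since $\varrho/J\to\infty$, we have $n-s\ge n/2>C_0s$. At most $s$ entries were set to zero, so $a_{(n-s)}\ge b_{(n)}$. Finally, $\psi(n-s)\ge\psi(n)/2$. ∎

### A.5 One step of Muon

**Lemma A.5.** *For $0\le h\le h_*$, with the $y$'s evaluated at $W_t$,*
$$
\Phi_h(W_{t+1})\le(1-\gamma)\Phi_h(W_t)-\eta\Big(c\Lambda^{-1/2}y_h^+-C\epsilon\Lambda^2y_{h-g}-C\Lambda\varrho^{-g}y_h\Big)+r_{t,h},
$$
*where $\mathbb E\,r_{t,h}\le\widetilde O(\gamma K^{1-\alpha}+\eta^2/\omega_h)$.*

*Proof.* Let $(S,S')$ attain $\Phi_h(W_t)$, write $F=F_{S,S'}$, and take $s,a,a'$ from Lemma A.4. Then $\Phi_h(W_{t+1})\le F(W_{t+1})$.

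As functions of the logits $z=U^\top Wv_i$, the losses $\ell_i$ and $\ell_i^{\rm out}$ have gradients $\hat p_i-\pi_i$ and $\hat p_i-\tilde p_i$. Hence
$$
-\nabla F(W_t)=E+E',\qquad E=\sum_{i\notin S\cup S'}p_iU(\pi_i-\hat p_i)v_i^\top,\qquad \|E'\|_*\lesssim a' .
$$

**Curvature.** Since $\gamma\le1$, induction gives $\|W_t\|_{\rm op}\le R$. So $\|W_{t+1}-W_t\|_{\rm op}\le2\eta$, and each logit moves by at most $8\eta$ per step. Along a logit direction $z'$, both losses have second derivative at most $\operatorname{Var}_{\hat p_i}(z')\le\|z'\|_\infty^2$. By (12),
$$
F(W_{t+1})\le F(W_t)-\gamma\langle\nabla F(W_t),W_t\rangle-\eta\langle E,O_t\rangle+C\eta a'+C\eta^2/\omega_h. \tag{15}
$$

**Weight decay.** Let $\mathrm{Ent}$ denote Shannon entropy. For any distribution $q$,
$$
\langle\hat p_i-q,z\rangle=\mathrm{KL}(q\|\hat p_i)+\mathrm{Ent}(q)-\mathrm{Ent}(\hat p_i).
$$
Two distributions on $[N]$ at $\ell_1$ distance $\theta\le1/2$ have entropies within $\theta\log(N/\theta)$ of each other [24]. Entropies also lie in $[0,\log N]$. So for every $\theta$ the difference is at most $C\Lambda(\theta+d^{-2\alpha})$. Apply this with $q=\pi_i$ for $i\notin S\cup S'$, and with $q=\tilde p_i$ for $i\in S'$. Since $d^{-2\alpha}\le K^{1-\alpha}$,
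$$
\langle\nabla F(W_t),W_t\rangle\ge F(W_t)-C\Lambda\big(\|a\|_1+a'+K^{1-\alpha}\big). \tag{16}
$$

**Momentum and sampling.** Let the superscript $>$ denote the part of a gradient that comes from inputs $i>s_h$. Define
$$
Z=\sum_{r\le t}\beta_{t,r}\hat G_r^{>}-G^{>}(W_t).
$$
Softmax is Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|G^>(W_r)-G^>(W_t)\|_*\lesssim\eta(t-r)/\omega_h$. These differences contribute $O(\eta/\omega_h)$ to $\|Z\|_*$.

Split the sampling error $\hat G_r^>-G^>(W_r)$ by blocks. The part from the block starting at $n$ has rank at most $\bar n=\min\{n,d\}$. Its expected squared Frobenius norm is $O(n^{1-\alpha}/B)$. It vanishes unless $2n>s_h$, in which case $\omega_h\lesssim\bar n^{\alpha-1}$. Its expected nuclear norm is therefore at most
$$
C\sqrt{\bar n^{2-\alpha}/B}\lesssim\omega_h^{-1}\sqrt{\bar n^{\alpha}/B}\le\eta/\omega_h .
$$
Summing over blocks gives $\mathbb E\|Z\|_*\lesssim\Lambda\eta/\omega_h$.

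**The polar step.** Put $H=M_t-E-Z$. Since $[s_h]\subseteq S$, only inputs in $S\cup S'$ contribute to $H$. Thus $H=H\Pi_{S\cup S'}$. By (3),
$$
\langle E,O_t\rangle\ge\|M_t\|_*-\eta d^{1-\alpha}-\|H\|_*-\|Z\|_*\ge\|H+E\|_*-\|H\|_*-2\|Z\|_*-\eta/\omega_h .
$$
Apply Proposition A.3, and substitute the result and (16) into (15). Using $\gamma=\eta/R$ and $\Lambda\le R$, we obtain
$$
\begin{aligned}
F(W_{t+1})\le{}&(1-\gamma)F(W_t)-\eta\Big(c\Lambda^{-1/2}\mathcal N_{C_0s}(a)-C\epsilon\Lambda^{3/2}\mathcal N(a)-C\vartheta\|a\|_1-Ca'\Big)\\
&+C\gamma\Lambda K^{1-\alpha}+C\eta^2/\omega_h+2\eta\|Z\|_* ,
\end{aligned}
$$
where $\vartheta=\sqrt{\Lambda/m}+\Lambda/R$.

It remains to bound $\vartheta\|a\|_1$. Since $a_i\le2p_i$, we have $a_{(n)}\lesssim n^{-\alpha}$. Use this for $n>\lceil\epsilon^8K\rceil$, and use (8) for the other terms:
$$
\|a\|_1\lesssim\big(\Lambda+\epsilon^4\sqrt{K/d}\big)\mathcal N(a)+(\epsilon^8K)^{1-\alpha}.
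$$
Because $d\le K\le d^2$, we have $\vartheta\,(\Lambda+\epsilon^4\sqrt{K/d})\lesssim\epsilon\Lambda^2$ and $\eta\vartheta=\widetilde O(\gamma)$. Lemma A.4 now gives the claim. ∎

### A.6 Putting things together

Fix $0\le\bar h\le h_*$ and define
$$
\Psi_t=\sum_{h=0}^{\bar h}\omega_h\Phi_h(W_t),\qquad Y_t=\sum_{h=0}^{\bar h}\omega_hy_h(W_t).
$$
We have $y_0=y_0^+$, and $y_h\le y_{h-1}^+$ for $h\ge1$. Hence
$$
\sum_{h=0}^{\bar h}\omega_hy_h^+\ge\tfrac12\varrho^{1-\alpha}Y_t,\qquad \sum_{h=0}^{\bar h}\omega_hy_{h-g}\le(g+1)\varrho^{g(\alpha-1)}Y_t .
$$
The weighted sum of the brackets in Lemma A.5 is therefore at least
$$
\Big(c\Lambda^{3/2-2\alpha}-C\Lambda^{2+2g(\alpha-1)-\kappa}-C\Lambda^{1-2g}\Big)Y_t .
$$
Since $\kappa=2g\alpha+1$ and $g\ge\alpha$, both negative terms are $O(\Lambda^{1-2\alpha})$. The first term dominates, and so
$$
\mathbb E\Psi_{t+1}\le(1-\gamma)\,\mathbb E\Psi_t-\eta\Lambda^{-2\alpha}\,\mathbb EY_t+\widetilde O\big(\gamma\omega_{\bar h}K^{1-\alpha}+\eta^2\big). \tag{17}
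$$

At $W_0=0$ every $\ell_i$ is at most $\log N$, so $\Psi_0\lesssim\Lambda^2$ by (12). For $t\ge T/2$ we have $(1-\gamma)^t\le d^{-2\alpha}\le K^{1-\alpha}$. Dropping the term in $Y_t$ and iterating (17) gives
$$
\mathbb E\Psi_t\le\widetilde O\big(\omega_{\bar h}K^{1-\alpha}+\eta R\big)\qquad(t\ge T/2). \tag{18}
$$
Note that $\eta R=\widetilde O(K/(dT))$.

**Proof of (4).** Given $n\le d$, take the largest $\bar h\le h_*$ with $2Js_{\bar h}<n$. Then $\omega_{\bar h}=\widetilde\Omega(n^{\alpha-1})$. By (12),
$$
L_n(W_T)\le\Phi_{\bar h}(W_T)\le\Psi_T/\omega_{\bar h}.
$$
Now (4) follows from (18).

**Proof of (5).** Sum (17) over $T/2\le t<T$. Use (18), together with $\eta T\ge R$ and $Y_t\ge\omega_{\bar h}y_{\bar h}(W_t)$. This gives
$$
\frac2T\sum_{t=T/2}^{T-1}\mathbb E\,y_{\bar h}(W_t)\le\widetilde O\Big(\frac{K^{1-\alpha}}R+\frac\eta{\omega_{\bar h}}\Big). \tag{19}
$$
Split $\mathrm{Err}=\sum_nb_{(n)}$ at $n=d$ and $n=K$ to get
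$$
\mathrm{Err}\lesssim\Lambda y_0+\sqrt{K/d}\;y_{h_*}+K^{1-\alpha}.
$$
Apply (19) with $\bar h=0$ and with $\bar h=h_*$. The average error is $\widetilde O(K^{1-\alpha}+\eta+\eta Rd^{1-\alpha})$, which is (5). ∎

### A.7 Proof of Corollary 4.2

With $K=dT^{1/\alpha}$, the bound (4) becomes $\mathbb EL_n(W_T)\le\widetilde O((nT^{1/\alpha})^{1-\alpha})$ for all $n\le d$. This gives the claim on $L_d$. The claim on the error follows by substituting into (5).

By Pinsker's inequality, an unlearned fact has $\ell_i\ge1/200$. So at most $n-1+Cl^\alpha L_n(W_T)$ of the first $l$ facts are unlearned. Their expected fraction is at most
$$
\frac{n-1}l+\widetilde O\Big(\Big(\frac{l}{nT^{1/\alpha}}\Big)^{\alpha-1}\Big).
$$
Take $n=\min\{d,\lceil l/\Lambda\rceil\}$. The first term is at most $1/\Lambda$. The ratio in the second is at most $\max\{l/K,\ \Lambda T^{-1/\alpha}\}$. So the second term is also at most $1/\Lambda$ once the constant in the corollary is large enough. ∎

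## Appendix B. Proofs of the Lower Bounds

We work on the event of Lemma A.1. Let $x_i=u_i-u_{i+1}$ and $X_i=x_iv_i^\top$. If $W$ learns fact $i$, each predicted probability is within $1/20$ of its target. Hence
$$
\sigma_i\langle X_i,W\rangle\ge\log(7/3)>\tfrac12. \tag{20}
$$

### B.1 Proof of Theorem 5.1

Let $l_0=\lceil C\Lambda\rceil$. By [23] and Gaussian and $\chi^2$ tail bounds, with probability $1-o(1)$,
$$
\sum_{l\le4d}v_lv_l^\top\succeq\tfrac14I_d,\qquad\text{and}\qquad \max_iv_{ir}^2\lesssim\frac\Lambda d\le\sum_{l\le l_0}v_{lr}^2\quad\text{for every coordinate }r. \tag{21}
$$
Write $\|X\|_{\mathcal P}^2=\langle X,\mathcal PX\rangle$. The dual norm is $\|\cdot\|_{\mathcal P^{-1}}$.

**Flipping one sign.** The update map has Jacobian $(1-\gamma_t)\,\mathrm{Id}-\eta_t\mathcal P\nabla^2L$. This operator is self-adjoint for the $\mathcal P^{-1}$ inner product, and its spectrum lies in $[1-\gamma_t-\eta_t,\,1-\gamma_t]\subseteq[-1,1]$. So the update is nonexpansive in $\|\cdot\|_{\mathcal P^{-1}}$.

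By (1), flipping $\sigma_i$ adds the constant $\pm\frac12p_iX_i$ to $G$. Let $W_T'$ be the output after the flip. Then $\|W_T-W_T'\|_{\mathcal P^{-1}}\le Tp_i\|X_i\|_{\mathcal P}$, and so
$$
|\langle X_i,W_T-W_T'\rangle|\le Tp_i\|X_i\|_{\mathcal P}^2 .
$$
If the right side is at most 1, then by (20) the two runs cannot both learn fact $i$. It is then learned with probability at most $1/2$. It remains to bound $\|X_i\|_{\mathcal P}$.

**A consequence of stability.** Choose $z\in\operatorname{span}\{u_i,u_{i+1}\}$ with $u_i^\top z=u_{i+1}^\top z=1$. By Lemma A.1, $u_j^\top z=o(1)$ for every other $j$. Choose $\zeta$ with $\zeta^\top v_l\ne0$ for all $l$.

Take $W=\pm\lambda z\zeta^\top$ and let $\lambda\to\infty$. For every $l$ with $\pm\zeta^\top v_l>0$, the prediction $\hat p_l$ tends to the uniform distribution on $\{i,i+1\}$. The corresponding variance in (6) tends to $\frac14(x_i^\top\Delta v_l)^2$. Adding the stability inequalities for the two signs gives
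$$
\sum_lp_l(x_i^\top\Delta v_l)^2\le8\|\Delta\|_{\mathcal P^{-1}}^2\qquad\text{for all }\Delta. \tag{22}
$$

**General $\mathcal P$.** By (21), the left side of (22) is at least $cd^{-\alpha}\|\Delta^\top x_i\|^2$. Hence $\langle X_i,\Delta\rangle^2\lesssim d^\alpha\|\Delta\|_{\mathcal P^{-1}}^2$. By duality, $\|X_i\|_{\mathcal P}^2\lesssim d^\alpha$. This proves case 1.

**Diagonal $\mathcal P$.** By (22) and duality, $\|x_iv_l^\top\|_{\mathcal P}^2\le8/p_l$ for every $l$. For diagonal $\mathcal P$, the quantity $\|x_iv^\top\|_{\mathcal P}^2$ is a nonnegative combination of the squared coordinates of $v$. By (21),
$$
\|X_i\|_{\mathcal P}^2\lesssim\sum_{l\le l_0}\|x_iv_l^\top\|_{\mathcal P}^2\lesssim\Lambda^{\alpha+1}.
$$
This proves case 2.

**Loss and error.** In expectation, at least half of the facts in $[i_\star,2i_\star]$ are unlearned. Each has $e_i>1/10$, $\ell_i\ge1/200$ and $p_i\asymp i_\star^{-\alpha}$. This gives the bounds on $L$ and $\mathrm{Err}$. In case 1 we may take $i_\star\ge8d$, so deleting fewer than $d$ facts changes only the constant. ∎

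### B.2 Proof of Theorem 5.2

By (1), every $W\in\mathcal S_\rho$ has the form $\sum_lUw_lv_l^\top$ with $\|w_l\|_1\le2\rho p_l$. Let $n=\lfloor K/(d\Lambda^2)\rfloor$, and split this sum into a head $l\le n$ and a tail $l>n$. Let $\mathcal T$ be the set of all tails allowed by these constraints.

The head lies in a ball of radius $8\rho\le\operatorname{poly}(d)$ in a fixed subspace of dimension at most $nd$. This ball has a Frobenius $\frac1{20}$-net $\mathcal Z$ with $\log|\mathcal Z|\lesssim nd\Lambda\le K/\Lambda$. Neither $\mathcal T$ nor $\mathcal Z$ depends on the signs.

Let $\chi(x)$ be $4x$ clipped to $[-1,1]$. For $Z\in\mathcal Z$ define
$$
f_Z(\sigma)=\sup_{W'\in\mathcal T}\sum_{i\le K}\sigma_i\,\chi\big(\langle X_i,Z+W'\rangle\big).
$$
Since $\|X_i\|_F\le3$, rounding the head to the net leaves the margin in (20) above $1/4$. Each learned fact therefore contributes $1$ to the sum, and every other fact contributes at least $-1$. So at most $\frac12(K+\max_Zf_Z)$ of the first $K$ facts are learned.

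We use two standard facts [22, Lemmas 26.8 and 26.9]. First, the expected maximum of $M$ Rademacher sums, each with coefficient norm at most $r$, is at most $r\sqrt{2\log M}$. Second, applying a 4-Lipschitz function to each coefficient multiplies the expected supremum of Rademacher sums by at most 4. With $\Xi=\sum_{i\le K}\sigma_iX_i$, the second fact gives
$$
\mathbb Ef_Z\le4\,\mathbb E\sup_{W'\in\mathcal T}\langle\Xi,W'\rangle=8\rho\sum_{l>n}p_l\,\mathbb E\max_j|u_j^\top\Xi v_l| .
$$
The Rademacher sum $u_j^\top\Xi v_l$ has coefficients $\langle u_j,x_i\rangle\langle v_i,v_l\rangle$. All of them are $O(1)$, and all but three are $O(\Lambda/d)$. Since $K\le d^2$, their Euclidean norm is $O(\Lambda)$. The first fact now yields
$$
\mathbb Ef_Z\lesssim\rho\,(n+1)^{1-\alpha}\Lambda^{3/2}\le\rho\,\Lambda^{2\alpha-1/2}(K/d)^{1-\alpha}\le K/\sqrt\Lambda .
$$

Changing one sign changes $f_Z$ by at most 2. By McDiarmid's inequality, $\Pr(f_Z\ge K/5)\le e^{-cK}$. A union bound over the $e^{o(K)}$ points of $\mathcal Z$ completes the proof. ∎

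The same argument shows that Corollary 4.2 is sharp for its tuning. The Muon iterates satisfy $\|W_t\|_{\rm op}\le R$. Let $\mathcal T$ be this ball, let $\mathcal Z=\{0\}$, and consider the first $K'\le N$ facts. Then
$$
\mathbb E\sup_{W'\in\mathcal T}\langle\Xi,W'\rangle\le R\sqrt d\;\mathbb E\|\Xi\|_F\lesssim R\sqrt{dK'} .
$$
This is $o(K')$ once $K'\ge\Lambda dR^2=\widetilde\Theta(dT^{1/\alpha})$. For such $K'$, with probability $1-o(1)$, no iterate learns more than $0.6K'$ of the first $K'$ facts.
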